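# The Better of Time-Dependent and Quantity-Based Pricing of Fresh Data Loses a Sharp Factor of 3.1308… in the Discounted Infinite-Horizon Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fresh data market of Zhang, Arafa, Huang, and Poor, a source commits to prices for updates, and one destination with a known age-of-information (AoI) cost decides when to buy. Over a discounted infinite horizon, a subscription extracts the whole surplus. We determine how close the other two schemes of that model can come, for continuous nondecreasing AoI costs and a constant operational cost per update. Time-dependent pricing and quantity-based pricing can each earn an arbitrarily small share of the surplus. However, the better of the two always earns a share of at least $1/\rho^\star$, where $\rho^\star\approx3.1308$ solves $2(1+\ln\rho)=(1+e^{-1})\rho$. An explicit family of AoI costs shows that this constant cannot be improved for any discount coefficient. If a finite horizon is added to discounting, the exact worst-case factor becomes $2+\ln\rho^\star\approx3.1413$. The factor stays below $3.1462$ for every random deadline with an increasing hazard rate, and it is unbounded for heavy-tailed deadlines.

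## I. Introduction

### A. Motivations

A user of real-time data pays for staleness, which is commonly measured by the age of information (AoI) [3]. Zhang, Arafa, Huang, and Poor [1] asked how a source should charge such a user for updates. They compared three schemes:

- *Time-dependent pricing:* the price is a function of the time of the request.
- *Quantity-based pricing:* the price is a function of the number of earlier requests.
- *Subscription-based pricing:* a fee is due at time zero, and every update has the same price.

In their discounted infinite-horizon model, only the third scheme is optimal in general. The first two charge nothing until data are delivered, and each leaves the destination a way to avoid a high price. It can skip an expensive date and rely on neighboring updates, or it can postpone an expensive purchase. The resulting losses were examined in [1] numerically and, for time-dependent pricing, in the limit of heavy discounting. This leaves the following question.

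**Question 1.** *In the worst case, how much does a source lose if it may choose between time-dependent and quantity-based pricing, but cannot charge a subscription fee?*

### B. Approaches and Challenges

We show that the two schemes cannot fail together. Suppose that no surcharge on the first update earns much. Then the destination is willing to postpone that update, so most of the value of updating survives a long wait. In that case a single late update is valuable, and a time-dependent scheme can sell it at its full value.

This argument gives a factor of about $3.1462$, which is not the right constant. A second selling date improves it. The main challenge is to show that nothing else does, which requires bounding all price functions and all price sequences in one market.

Discounting is equivalent to an exponentially distributed deadline. Since [1] motivates its two models by predictable and unpredictable deadlines, we also ask:

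**Question 2.** *How does the worst-case loss depend on the distribution of the deadline?*

Our results concern one destination, complete information, and a constant operational cost $c\ge0$ per update.

- *Sharp factor.* In the infinite-horizon model, the answer to Question 1 is exactly $\rho^\star\approx3.1308$ (Theorem 2).
- *Exact trade-off.* In the same model, for every $q\le 1/e$, we find the share guaranteed to time-dependent pricing when quantity-based pricing earns a share of at most $q$ (Theorem 1).
- *General deadlines.* A constant factor holds for all deadlines with an increasing hazard rate (IHR), and fails for heavy tails (Theorems 3 and 4).

**Table I. Worst-case ratio of the maximal surplus to the profit.**

| Model | Scheme | Ratio |
|---|---|---|
| Infinite horizon | Either one alone | Unbounded |
| Infinite horizon | Better of the two | $\rho^\star\approx3.1308$ |
| Discounted finite horizon | Better of the two | $2+\ln\rho^\star\approx3.1413$ |
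| IHR deadline, $c=0$ | Better of the two | $2+\ln\rho^\star$ |
| IHR deadline, $c>0$ | Better of the two | Between $3.1412$ and $3.1462$ |
| Arbitrary deadline | Better of the two | Unbounded |

Section II reviews related work, and Section III gives the model. Section IV bounds each scheme. Sections V and VI answer the two questions, Section VII evaluates the trade-off, and Section VIII concludes. Proofs are in the Appendix.

## II. Related Work

The closest work is [1], whose results we cite by their arXiv numbering. Its conference version states that quantity-based pricing earns less than twice as much as time-dependent pricing, for convex AoI costs on an undiscounted finite horizon [2, Prop. 5]. Quantity-based pricing is optimal in that setting, so Question 1 does not arise. Other economic studies of AoI address rewards for sampling [4], procurement from privately informed sources [5], and subscriptions in gossip networks [6]. We know of no earlier worst-case profit guarantee for the two schemes under discounting.

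Guarantees for the better of two simple mechanisms are known for additive buyers [7] and for bilateral trade [8]. Lemma 1 uses the standard equal-revenue integration. Fei [9] used such an integration in bilateral trade and obtained the same number $3.1462$ that arises here from one selling date. One ingredient of our examples, spreading value over many scales, is familiar from item pricing [10] and unique coverage [11]. A similar contrast between IHR and general horizons appears in prophet inequalities [12].

Different from these works, we link two pricing schemes through the fact that an update resets the age, and we construct markets that meet the resulting bounds.

## III. System Model

### A. System Overview

*1) Data updates.* An update policy is a set $\mathcal S=\{S_1<S_2<\cdots\}\subset(0,\infty)$ with finitely many points in each bounded interval. Put $S_0=0$, and $S_{K+1}=\infty$ if $|\mathcal S|=K$. The AoI is $\Delta_t(\mathcal S)=t-S_k$ for $S_k\le t<S_{k+1}$.

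*2) Deadline and discounting.* Costs and payments at time $t$ have weight $D(t)$, the probability that trading lasts beyond $t$. Thus $D$ is nonincreasing and right-continuous, with $D(0)=1$ and $D(\infty)=0$.

The *infinite-horizon model* of [1] is $D(t)=\delta^t$ with $0<\delta<1$. The *discounted finite-horizon model* is $D(t)=\delta^t\mathbf 1\{t<N\}$. In both, we choose the unit of time so that $\delta=1/e$.

*3) Costs.* The destination's aggregate AoI cost is
$$\Gamma(\mathcal S)=\int_0^\infty D(t)f(\Delta_t(\mathcal S))\,dt .$$
The following assumption holds throughout.

**Assumption 1.** The function $f$ is continuous and nondecreasing, $f(0)=0$, and $\Gamma_0\triangleq\Gamma(\emptyset)<\infty$. Each update costs the source a constant $c\ge0$.

A constant operational cost is the case simulated in [1]. We do not treat costs that vary with the update rate.

**Definition 1 (Value and Surplus).** The value of a policy, its surplus, and the maximal surplus are
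$$v(\mathcal S)=\Gamma_0-\Gamma(\mathcal S),\qquad w(\mathcal S)=v(\mathcal S)-c\sum_{k\ge1}D(S_k),\qquad W=\sup_{\mathcal S}w(\mathcal S).$$

By dominated convergence, finite policies suffice in this supremum, and a fine finite grid makes $\Gamma$ arbitrarily small. Hence
$$W=\Gamma_0\ \text{ if }c=0,\qquad W\to\Gamma_0\ \text{ as }c\downarrow0. \tag{1}$$

### B. Stackelberg Game

In Stage I, the source commits to prices in $[0,\infty]$, where an infinite price makes an update unavailable. The $k$-th update costs $p(S_k)$ under time-dependent pricing and $p_k$ under quantity-based pricing. In Stage II, the destination maximizes $v(\mathcal S)$ minus its weighted payment. The source's profit is that payment minus $c\sum_kD(S_k)$.

Let $T$ and $Q$ be the suprema of the profit over time-dependent and quantity-based schemes, respectively, and over best responses to them. Ties thus favor the source. Write
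$$M=\max\{T,Q\}.$$

Since the destination may buy nothing, no scheme earns more than $W$. In the infinite-horizon model, $W$ is the optimal subscription profit [1, Prop. 10].

Multiplying $f$ and $c$ by a common constant scales $W$, $T$, and $Q$ alike. Our examples bound *payments*, which do not depend on $c$, relative to $\Gamma_0$. By (1) and scaling, they apply to every prescribed $c\ge0$.

### C. Residual Markets

Let $h(x)=w(\{x\})$, and let $H=\sup_{|\mathcal S|\le1}w(\mathcal S)\ge0$. Put $X=\{x>0:D(x)>0\}$.

For $x\in X$, the *residual market* has the same $f$ and $c$, and the weight $D_x(t)=D(x+t)/D(x)$. Denote its quantities by $w_x$, $W_x$, and $H_x$. The index $x=0$ refers to the original market. An update resets the age, so
$$w\big(\{x\}\cup(x+\mathcal S)\big)=h(x)+D(x)\,w_x(\mathcal S). \tag{2}$$

## IV. Profit Bounds for the Two Schemes

### A. Quantity-Based Pricing Scheme

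Suppose that updates are sold at cost, with a surcharge $p$ on the first one. By (2), the destination's optimal utility is
$$u(p)\triangleq\max\Big\{0,\ \sup_{x\in X}\big[h(x)+D(x)(W_x-p)\big]\Big\}.$$
If $Q$ is small, this utility can only fall slowly with $p$.

**Lemma 1.** *For all $p\ge0$,*
$$u(p)\ge W-\int_0^p\min\{1,Q/y\}\,dy .$$
*In particular, if $Q\le1\le p$, then $u(p)\ge W-1-\ln p$. This inequality is strict if $Q<1$.*

The next lemma limits every price sequence. It is an inequality form of the first-order condition in [1, Lemma 7].

**Lemma 2.** *Let $D(t)=e^{-t}\mathbf 1\{t<N\}$ with $N\le\infty$. Under any quantity-based scheme, a nonempty best response pays at most $e^{-S_1}f(S_1)$.*

We prove both lemmas in Appendix A.

### B. Time-Dependent Pricing Scheme

Offering one date or two dates gives the following guarantees.

**Lemma 3.** *We have $T\ge H$, and $T\ge h(x)+2D(x)H_x-H$ for every $x\in X$.*

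For upper bounds, we use the observation of [1, Lemma 2] that an update cannot be sold above its marginal value. For an AoI cost $g$, these marginal values sum to
$$R_g(\mathcal S)\triangleq\sum_{k\ge1}\int_{S_k}^{S_{k+1}}D(t)\big[g(t-S_{k-1})-g(t-S_k)\big]dt. \tag{3}$$
Note that $R_g$ is linear in $g$.

**Lemma 4.** *Under any time-dependent scheme, a best response $\mathcal S$ pays at most $R_f(\mathcal S)$. If $f(t)=t^\epsilon$ with $0<\epsilon<1$, then $R_f(\mathcal S)\le2\epsilon\Gamma_0$ for all $\mathcal S$ and $D$.*

We prove both lemmas in Appendix B.

**Example 1.** Consider the infinite-horizon model. For the concave cost $f(t)=t^\epsilon$, Lemma 4 gives $T\le2\epsilon\Gamma_0$. For the convex cost $f(t)=e^{(1-\epsilon)t}-1$, Lemma 2 gives $Q\le1$, while $\Gamma_0=1/\epsilon-1$. Hence neither scheme alone guarantees a positive share of $W$, whatever $\delta$ and $c$ are. In particular, the asymptotic optimality of time-dependent pricing as $\delta\to0$, stated in [1, Prop. 8], cannot hold uniformly in $f$.

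## V. Infinite-Horizon Model

In this section $D(t)=e^{-t}$, so $W_x=W$ and $H_x=H$ for all $x$.

### A. Profit Guarantee

Lemma 3 now reads
$$T\ge H=u(W)\qquad\text{and}\qquad T\ge u(W-2H)-H. \tag{4}$$
Thus the utility that the destination keeps under one scheme bounds the source's profit under the other.

For $\rho\ge e$, define
$$L=\ln\rho,\qquad m=\rho-1-L,\qquad b=\rho-2m=2+2L-\rho .$$
Let $\eta=b-1-\ln b$ if $b>1$, and $\eta=0$ otherwise. Our bounds involve the continuous function
$$\tau(\rho)\triangleq m+\eta=\begin{cases}\ln(\rho/b),&b>1,\\ \rho-1-\ln\rho,&b\le1.\end{cases} \tag{5}$$
On $[e,\infty)$, $m$ increases and $b$ decreases. Also $\eta\le(b-1)^2/2$. Evaluating at $\rho=e$ gives
$$m>0.7,\qquad b<1.3,\qquad \eta<0.045. \tag{6}$$

**Proposition 1.** *If $W=\rho\ge e$ and $Q\le1$, then $T\ge\tau(\rho)$.*

The proof, in Appendix C, combines (4) with Lemma 1.

### B. Worst-Case Market

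For $\rho\ge e$ and $0<\epsilon<1$, consider
$$f(t)=\underbrace{t^\epsilon}_{f_1(t)}+\underbrace{\min\{e^t,\rho\}-1}_{f_2(t)}+\underbrace{m\epsilon\big(e^{(1-\epsilon)t}-1\big)}_{f_3(t)}. \tag{7}$$
This cost is strictly increasing. It is $O(e^{(1-\epsilon)t})$, so it also meets the growth condition of [1, Assumption 2].

Intuitively, the three parts are worth about $1$, $L$, and $m$. The first rises over many scales of very small ages, so time-dependent prices cannot collect it. The third matters only at very large ages, so the destination can secure it by buying late, and quantity-based prices cannot collect it. The second makes all surcharges in $[1,\rho]$ about equally profitable.

**Proposition 2.** *The AoI cost (7) has the following properties:*

1. *$\Gamma_0\le\rho$, and $\Gamma_0\to\rho$ as $\epsilon\to0$.*
2. *$e^{-t}f(t)\le1+\rho\epsilon$ for all $t\ge0$.*
3. *$R_f(\mathcal S)\le\tau(\rho)+2\rho\epsilon$ for every finite or infinite policy.*
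4. *$R_f(\mathcal S)\le m+2\rho\epsilon$ if $|\mathcal S|\le1$.*

We prove Proposition 2 in Appendix D. For property 3, we cut the policy at a random time and then bound all finite policies by induction.

### C. Summary

Fix any discount coefficient and any $c\ge0$. The infima below range over AoI costs that satisfy Assumption 1 and have $W>0$.

**Theorem 1 (Exact Trade-Off).** *In the infinite-horizon model, for every $\rho\ge e$,*
$$\inf\Big\{\frac TW:\ \frac QW\le\frac1\rho\Big\}=\frac{\tau(\rho)}\rho .$$

Let $\rho^\star\approx3.1308$ be the solution in $(1,\infty)$ of
$$2(1+\ln\rho)=(1+e^{-1})\rho. \tag{8}$$
It is unique and exceeds $e$, because $2(1+\ln\rho)/\rho$ decreases to zero on $(1,\infty)$ and $4/e>1+1/e$.

**Theorem 2 (Sharp Factor).** *In the infinite-horizon model,*
$$\inf\frac{\max\{T,Q\}}{W}=\frac1{\rho^\star}.$$

We prove both theorems in Appendix E. The guarantee uses only two kinds of tariffs: one offers at most two dates, and the other sells a capped number of updates at cost with a surcharge on the first. No other time-dependent or quantity-based scheme improves the worst case.

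## VI. General Deadlines

### A. Increasing Hazard Rates

**Definition 2 (IHR Deadline).** The deadline is IHR if, for every $t\ge0$, the ratio $D(x+t)/D(x)$ is nonincreasing in $x\in\{0\}\cup X$.

This class contains the deterministic and exponential deadlines of [1], as well as the discounted finite horizon. Residual markets now differ from one another, but they are ordered.

**Lemma 5.** *For an IHR deadline, $W_x$ is nonincreasing in $x\in\{0\}\cup X$. So is $W_x-H_x$, if either $c=0$ or the model is the discounted finite-horizon model.*

Let $\bar\rho\approx3.1462$ be the solution in $(1,\infty)$ of $\rho=2+\ln\rho$.

**Theorem 3.** *Suppose that the deadline is IHR.*

1. *For every $c\ge0$, we have $W\le\bar\rho\,M$.*
2. *If $c=0$, or in the discounted finite-horizon model with any $c\ge0$, we have $W\le(2+\ln\rho^\star)M$.*
3. *For every $c\ge0$, there are discounted finite-horizon markets with $W/M$ arbitrarily close to $2+\ln\rho^\star$.*

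We prove Lemma 5 and Theorem 3 in Appendices F and G. The markets in part 3 add to (7) a penalty for going almost the whole horizon without an update. A source that sells one update can charge for averting this penalty. A source that sells two cannot, because either update averts it.

### B. Heavy Tails

Some restriction on the deadline is necessary, even if its mean is finite and the AoI cost is concave.

**Theorem 4.** *Let $0<\epsilon<1$, $D(t)=\min\{1,t^{-1-2\epsilon}\}$, and $f(t)=t^\epsilon$. For all sufficiently small $c\ge0$, we have $W>0$ and $M\le5\epsilon W$.*

We prove Theorem 4 in Appendix H.

## VII. Numerical Results

Table II evaluates Theorem 1. For instance, if no quantity-based scheme earns more than 10% of the subscription profit, then some time-dependent scheme earns more than 66%. The two shares meet at $1/\rho^\star\approx0.3194$.

**Table II. The trade-off in the infinite-horizon model.**

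| Upper bound on $Q/W$ | 0.01 | 0.10 | 0.25 | $1/\rho^\star$ | $1/3$ | $1/e$ |
|---|---|---|---|---|---|---|
| Infimum of $T/W$ | 0.9439 | 0.6697 | 0.4034 | 0.3194 | 0.3062 | 0.2766 |

## VIII. Conclusions

In the discounted infinite-horizon model with a constant operational cost, a subscription can be arbitrarily more profitable than either of the other two schemes. Its worst-case advantage over the better one is exactly $\rho^\star$.

Two cases remain open. Theorem 1 does not cover bounds on $Q/W$ above $1/e$. For general IHR deadlines with $c>0$, we locate the worst-case factor only within an interval of length about $0.005$.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* Fix $K\ge1$ and $p\ge0$. Set $p_1=c+p$, $p_k=c$ for $2\le k\le K$, and $p_k=\infty$ for $k>K$. A policy with at most $K$ updates gives utility $w(\mathcal S)-pD(S_1)$ and profit $pD(S_1)$.

We first check that a best response exists. Extend the utility to the compact set $0\le S_1\le\dots\le S_K\le\infty$, where an infinite entry means no update. On this set $\Gamma$ is continuous by dominated convergence, and $D$ is lower semicontinuous. The utility therefore attains its maximum $u_K(p)$. Deleting repeated entries and zero entries does not lower the utility, so a policy attains this maximum.

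Let $d(p)=D(S_1)$ for a best response. Then $d(p)\le\min\{1,Q/p\}$ for $p>0$. The function $u_K$ is a maximum of affine functions with slopes in $[-1,0]$. It is thus Lipschitz, and $u_K'(p)=-d(p)$ wherever it is differentiable. Hence
$$u_K(p)\ge u_K(0)-\int_0^p\min\{1,Q/y\}\,dy .$$
By (2), $u(p)\ge u_K(p)$. Also $u_K(0)\to W$ as $K\to\infty$. This proves the first claim. The others follow from $\int_0^p\min\{1,1/y\}\,dy=1+\ln p$ for $p\ge1$. ∎

*Lemma 2.* Let $Z$ be the weighted payment plus the weighted AoI cost incurred from $S_1$ onward. Postpone every update by $y>0$. Prices are unchanged and $D(t+y)\le e^{-y}D(t)$, so $Z$ is replaced by at most $e^{-y}Z$. Optimality of $\mathcal S$ gives
$$(1-e^{-y})Z\le\int_{S_1}^{S_1+y}e^{-t}f(t)\,dt .$$
Dividing by $y$ and letting $y\downarrow0$ yields $Z\le e^{-S_1}f(S_1)$. ∎

### B. Proofs of Lemmas 3 and 4

*Lemma 3.* Offering only the date $x\in X$, at the weighted price $v(\{x\})$, earns $h(x)$. Offering nothing earns zero. Hence $T\ge H$.

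Now take $x<y$ in $X$, and put $a=v(\{x\})$, $a'=v(\{y\})$, and $V=v(\{x,y\})$. At each time, the AoI cost saved by both updates is the larger of the two individual savings. Thus $\max\{a,a'\}\le V\le a+a'$.

Offer only $x$ and $y$, at the weighted prices $V-a'$ and $V-a$. Every nonempty purchase gives utility $a+a'-V\ge0$, so buying both is a best response. By (2), the profit is
$$2w(\{x,y\})-h(x)-h(y)=h(x)+2D(x)\,w_x(\{y-x\})-h(y).$$
If $H_x>0$, use $h(y)\le H$ and take the supremum over $y$. If $H_x=0$, the claim follows from $T\ge0$. ∎

*Lemma 4.* Dropping $S_k$ leaves all other prices unchanged and raises $\Gamma$ by the $k$-th term of (3). That term therefore bounds the weighted price of $S_k$. Summing proves the first claim.

Both sides of the second claim are expectations over the deadline. It thus suffices to treat $D=\mathbf 1\{t<n\}$. Put $F(x)=x^{1+\epsilon}/(1+\epsilon)$, so that $\Gamma_0=F(n)$. Let $x_1,\dots,x_{K+1}$ be the lengths into which $\mathcal S$ divides $[0,n]$. Convexity gives $F(x)+F(y)\ge2^{-\epsilon}F(x+y)$, so
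$$R_f(\mathcal S)=\sum_{k=1}^K\big[F(x_k+x_{k+1})-F(x_k)-F(x_{k+1})\big]\le(1-2^{-\epsilon})\sum_{k=1}^KF(x_k+x_{k+1}).$$
Since $F$ is superadditive, the odd terms of the last sum total at most $F(n)$, and so do the even terms. Finally, $1-2^{-\epsilon}\le\epsilon$. ∎

### C. Proof of Proposition 1

By (4) and Lemma 1, $T\ge H=u(\rho)\ge m$. We are done if $H\ge m+\eta$.

Otherwise $b>1$ and $m\le H<m+\eta$. Put $p=\rho-2H$, so that $b-2\eta<p\le b$. Since $2\eta\le(b-1)^2\le b-1$, we have $1\le p\le b<2$. The second inequality of (4) and Lemma 1 give
$$T\ge\rho-1-\ln p-H=\frac\rho2-1+\frac p2-\ln p .$$
The right side decreases in $p$ on $(0,2]$. It is therefore at least its value at $p=b$, which is $m+b-1-\ln b=\tau(\rho)$. ∎

### D. Proof of Proposition 2

*Properties 1 and 2.* Concavity gives $t^\epsilon\le1-\epsilon+\epsilon t$. Thus $\int_0^\infty e^{-t}f_1\,dt$ is at most $1$, and it tends to $1$ as $\epsilon\to0$. The corresponding integrals of $f_2$ and $f_3$ are $L$ and $m(1-\epsilon)$. Since $1+L+m=\rho$, property 1 follows. Moreover,
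$$e^{-t}f(t)\le e^{-t}(1+\epsilon t)+(1-e^{-t})+m\epsilon\le1+\rho\epsilon .$$

*A bound for finite policies.* For a policy with $1\le K<\infty$ updates, define
$$J(\mathcal S)=R_{f_2}(\mathcal S)+m\big(e^{-S_{K-1}}-e^{-S_K}\big),$$
and put $J(\emptyset)=0$.

**Lemma 6.** *Every nonempty finite policy has $J(\mathcal S)\le m+\eta$. If $K=1$ or $S_1\ge0.6$, then $J(\mathcal S)\le m$.*

*Proof.* Write $x=S_1$ and $y=S_2-S_1\le\infty$. Almost everywhere, $e^{-t}f_2'(t-s)=e^{-s}\mathbf 1\{t-s<L\}$. The first term of $R_{f_2}(\mathcal S)$ is therefore
$$a(x,y)=\int_0^x\!\!\int_x^{x+y}e^{-t}f_2'(t-s)\,dt\,ds=\int_0^xe^{-s}\min\{y,(L-x+s)^+\}\,ds .$$
It follows that $a(x,y)\le y(1-e^{-x})$, and that
$$a(x,y)\le a(x,\infty)=\begin{cases}(1+L)(1-e^{-x})-x,&x\le L,\\ me^{-x},&x\ge L.\end{cases}$$

We use induction on $K$.

**Base case.** For $K=1$, we have $J=a(x,\infty)+m(1-e^{-x})$. For $x\ge L$ this equals $m$. For $x\le L$ it equals $\rho(1-e^{-x})-x$, which increases to $m$ on $[0,L]$.

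**Induction step.** For $K\ge2$, let $\mathcal S'=\{S_2-x,\dots,S_K-x\}$. Its first update is at $y$, and
$$J(\mathcal S)=a(x,y)+e^{-x}J(\mathcal S').$$

*Case 1: $y\ge0.6$.* Then $J(\mathcal S')\le m$. If $x\ge L$, we get $J(\mathcal S)\le2me^{-x}\le m$. If $x<L$, the identity $b=1+L-m$ gives
$$J(\mathcal S)\le m+b(1-e^{-x})-x .$$
The maximum of $b(1-e^{-x})-x$ over $x\ge0$ is $\eta$. For $x\ge0.6$ this expression is negative, because (6) gives
$$\frac{x}{1-e^{-x}}=\frac x2+\frac x2\coth\frac x2\ge\frac x2+1\ge1.3>b .$$

*Case 2: $y<0.6$.* Then
$$J(\mathcal S)\le0.6(1-e^{-x})+e^{-x}(m+\eta)=m+e^{-x}\big[\eta-(m-0.6)(e^x-1)\big].$$
By (6), this is at most $m+\eta$. If $x\ge0.6$, the bracket is at most $0.045-0.1\times0.6<0$. This completes the induction. ∎

*Properties 3 and 4.* Let $\mathcal S$ be any policy. Let $Y$ be an exponential random variable with rate $\epsilon$, and let $\mathcal S^Y=\mathcal S\cap[0,Y]$. This policy has a finite random size $K$.

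For $g=f_2$, the brackets in (3) lie in $[0,\rho]$, and they agree for $\mathcal S$ and $\mathcal S^Y$ up to time $Y$. Hence
$$R_{f_2}(\mathcal S)\le\mathbb E\big[R_{f_2}(\mathcal S^Y)+\rho e^{-Y}\big]\le\mathbb E\,R_{f_2}(\mathcal S^Y)+\rho\epsilon .$$

For $g=f_3$, the $k$-th integrand in (3) is
$$\epsilon e^{-\epsilon t}\cdot m\big(e^{-(1-\epsilon)S_{k-1}}-e^{-(1-\epsilon)S_k}\big).$$
The first factor is the density of $Y$. Since $z\le z^{1-\epsilon}\le z+\epsilon$ for $z\in[0,1]$,
$$R_{f_3}(\mathcal S)\le m\,\mathbb E\big[e^{-S_{K-1}}-e^{-S_K}\big]+m\epsilon ,$$
where the bracket is read as zero when $K=0$.

Lemma 4 gives $R_{f_1}(\mathcal S)\le2\epsilon$. Adding the three bounds and using $m\le\rho-2$, we obtain
$$R_f(\mathcal S)\le\mathbb E\,J(\mathcal S^Y)+2\rho\epsilon .$$
Both properties now follow from Lemma 6. ∎

### E. Proofs of Theorems 1 and 2

*Theorem 1.* Scale the market so that $W=\rho$. Proposition 1 then gives the lower bound.

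For the upper bound, use (7) with a parameter $\rho'>\rho$. By Proposition 2 and Lemmas 2 and 4,
$$Q\le1+\rho'\epsilon,\qquad T\le\tau(\rho')+2\rho'\epsilon .$$
By (1), $W$ is arbitrarily close to $\rho'$ when $\epsilon$, and then $c$, are small enough. In that case $Q/W\le1/\rho$. Let $\rho'\downarrow\rho$ and use the continuity of $\tau$. Scaling restores any prescribed $c>0$.

*Theorem 2.* At $\rho=\rho^\star$, equation (8) gives $b=\rho^\star/e>1$. Hence $\tau(\rho^\star)=1$ by (5). By Theorem 1, $Q\le W/\rho^\star$ implies $T\ge W/\rho^\star$. The same theorem supplies markets with $Q\le W/\rho^\star$ and $T/W$ arbitrarily close to $1/\rho^\star$. ∎

### F. Proof of Lemma 5

*Monotonicity of $W_x$.* Residual deadlines are again IHR, so it suffices to show $W_x\le W$. On $\{0\}\cup X$, the ratio $\kappa(t)=D_x(t)/D(t)$ is nonincreasing, with $\kappa(0)=1$.

Take a finite policy $\mathcal S\subset X$. Draw $U$ uniformly from $(0,1)$, and keep the updates $s\in\mathcal S$ with $\kappa(s)>U$. In the original market, the expected operational cost of this random policy is $c\sum_kD_x(S_k)$.

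With probability $\kappa(t)$ we have $\kappa(t)>U$, and then the age at time $t$ is $\Delta_t(\mathcal S)$. Otherwise the age is at most $t$. The expected value is therefore at least
$$\int_0^\infty D_x(t)\big[f(t)-f(\Delta_t(\mathcal S))\big]dt .$$
Hence $W\ge w_x(\mathcal S)$, and taking the supremum gives $W\ge W_x$.

*The case $c=0$.* By (1),
$$W_x-H_x=\inf_{|\mathcal S|\le1}\int_0^\infty D_x(t)f(\Delta_t(\mathcal S))\,dt .$$
This is nonincreasing in $x$ because $D_x(t)$ is.

*The discounted finite horizon.* The residual market at $x$ has horizon $N-x$. Let $C_n(\mathcal S)$ be the AoI cost plus the operational cost under horizon $n$. We must show that
$$\inf_{|\mathcal Z|\le1}C_n(\mathcal Z)-\inf_{\mathcal S}C_n(\mathcal S)$$
is nondecreasing in $n$.

Take $n<n'$, a finite $\mathcal S\subset(0,n)$, and $\mathcal Z\subset(0,n')$ with $|\mathcal Z|\le1$. It suffices to find $\mathcal S'$ and $\mathcal Z'$, with $|\mathcal Z'|\le1$, such that
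$$C_n(\mathcal Z')+C_{n'}(\mathcal S')\le C_{n'}(\mathcal Z)+C_n(\mathcal S).$$
Let $s$ and $z$ be the last updates of $\mathcal S$ and $\mathcal Z$, read as $0$ for an empty policy.

- If $\mathcal S=\emptyset$, take $\mathcal Z'=\emptyset$ and $\mathcal S'=\mathcal Z$.
- If $z\le s$, take $\mathcal Z'=\mathcal Z$ and $\mathcal S'=\mathcal S$. On $[n,n')$ neither policy updates, and the age under $\mathcal S$ is no larger.
- If $z>s>0$, take $\mathcal Z'=\{s\}$ and $\mathcal S'=(\mathcal S\setminus\{s\})\cup\{z\}$. The total operational cost is unchanged, and so are the ages before $s$. From $s$ onward, $\mathcal Z'$ has the age of $\mathcal S$, and $\mathcal S'$ has at most the age of $\mathcal Z$. ∎

### G. Proof of Theorem 3

*Part 1.* If the claim fails, scale so that $W=\bar\rho$ and $M<1$. Since $W_x\le W$, we have $u(W)\le H\le T$. Lemma 1 then gives $T\ge\bar\rho-1-\ln\bar\rho=1$, a contradiction.

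*Part 2.* Let $G=W-H$. Since $H\le M$, it suffices to prove $G\le(1+\ln\rho^\star)M$. If this fails, scale so that $G=1+\ln\rho^\star$ and $M<1$.

Lemma 1 gives $u(\rho^\star)>W-G=H$. Hence some $z\in X$ satisfies
$$h(z)+D(z)(W_z-\rho^\star)>H. \tag{9}$$
In particular, $W_z>\rho^\star$.

Put $\beta=\rho^\star/e>1$ and $\psi(x)=h(x)+D(x)(W_x-\beta)$. By (9), $\psi(z)>0$. If $W_x<\rho^\star$, then $x>z$ by Lemma 5, and (9) gives
$$\psi(x)\le H+D(z)(\rho^\star-\beta)<\psi(z).$$
Therefore $u(\beta)=\sup\{\psi(x):x\in X,\ W_x\ge\rho^\star\}$.

For such $x$, Lemma 5 and (8) give
$$2H_x\ge2W_x-2G\ge W_x+\rho^\star-2G=W_x-\beta .$$
Lemmas 3 and 1 now yield
$$T\ge u(\beta)-H>G-1-\ln\beta=1,$$
a contradiction.

*Part 3.* Take $f$ from (7) with $\rho=\rho^\star$, so that $m+\eta=1$. Choose $N>2$ with $\int_{N-\epsilon}^\infty e^{-t}f(t)\,dt\le\epsilon$. Use the weight $D(t)=e^{-t}\mathbf 1\{t<N\}$ and the AoI cost $f+f_4$, where
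$$f_4(t)=A\,(t-N+\epsilon)^+$$
and $A$ is chosen so that $\int_0^Ne^{-t}f_4(t)\,dt=\eta$. As $\epsilon\to0$,
$$\Gamma_0\to\rho^\star+\eta=2+\ln\rho^\star .$$
By (1) and scaling, it suffices to bound every payment by $1+O(\epsilon)$.

Consider a quantity-based scheme. If $S_1\le N-\epsilon$, Lemma 2 and Proposition 2 bound the payment by $1+\rho\epsilon$. Otherwise the payment is at most $v(\mathcal S)\le\eta+\epsilon$.

Now consider a time-dependent scheme. For $g\in\{f,f_4\}$, rewrite (3) as
$$R_g(\mathcal S)=\iint_{0<s<t<N}e^{-t}g'(t-s)\,\mathbf 1\{|\mathcal S\cap(s,t]|=1\}\,ds\,dt .$$
Let $I=[\epsilon,N-\epsilon]$. Whenever $f_4'(t-s)>0$ in this integral, $(s,t]$ contains $I$.

If $|\mathcal S\cap I|\ge2$, it follows that $R_{f_4}(\mathcal S)=0$. Truncating the horizon cannot increase $R_f$, so Proposition 2 gives $R_f(\mathcal S)\le1+2\rho\epsilon$.

If $|\mathcal S\cap I|\le1$, we use $R_{f_4}(\mathcal S)\le\eta$ and split $R_f(\mathcal S)$ into three parts:

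- Pairs with $s<\epsilon$ contribute at most $\epsilon\int_0^\infty e^{-a}f'(a)\,da=\epsilon\int_0^\infty e^{-a}f(a)\,da\le\rho\epsilon$.
- Pairs with $t>N-\epsilon$ contribute at most $\epsilon$, by the choice of $N$.
- All other pairs have $(s,t]\subset I$. They contribute at most $R_f(\mathcal S\cap I)\le m+2\rho\epsilon$.

The total is at most $m+\eta+O(\epsilon)=1+O(\epsilon)$. Lemma 4 completes the proof. ∎

### H. Proof of Theorem 4

Here $1/\epsilon<\Gamma_0<\infty$, and Lemma 4 gives $T\le2\epsilon\Gamma_0$.

Let $\mathcal S$ be a nonempty best response to a quantity-based scheme, with payment $P$. Move every $S_k$ to $2+2S_k$. Since
$$D(2+2t)\le2^{-1-2\epsilon}D(t),$$
the payment falls by at least $P/2$. After the first update, durations and ages double. The AoI cost of that period is thus multiplied by at most $2^{1+\epsilon}\cdot2^{-1-2\epsilon}<1$.

The AoI cost before the first update rises by
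$$\int_{S_1}^{2+2S_1}D(t)f(t)\,dt\le\int_{S_1}^{2+2S_1}\min\{1,1/t\}\,dt\le1+\ln4 .$$
Optimality of $\mathcal S$ forces $P\le2(1+\ln4)<4.8$. Hence $M\le4.8\,\epsilon\Gamma_0$ for every $c$, and (1) completes the proof. ∎
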